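\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\amp}{a^{\rm mp}}
\newcommand{\bmp}{b^{\rm mp}}
\newcommand{\lmp}{\ell^{\rm mp}}
\newcommand{\bded}{b^{\rm ded}}
\newcommand{\lded}{\ell^{\rm ded}}
\newcommand{\lfl}{\ell^{\rm fl}}

\begin{document}

\title{Sharp bounds for two-layer loss systems\\ with unequal service rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-layer loss systems with overflow routing, Poisson arrivals, and exponential
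service times whose rates depend on the customer class. Let $r$ be the ratio of the largest
service rate to the smallest. We prove that in steady state the overall blocking probability and
the lost work are at least $1/r$ times their values under maximum packing, and at most $r$ times
their values in any system obtained by dedicating the shared servers. A critically loaded example
shows that, for every choice of the service rates of two or more classes, none of these four
constants can be improved. We also bound the additive error of maximum packing as an
approximation of the mean number of customers. For large loads, its worst case on the
square-root scale is asymptotic to $\sqrt{2\log r}$ as $r\to\infty$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns loss systems in which every customer class has its own group of servers
(layer~1), and all classes share one further group (layer~2). A customer who finds its own group
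busy overflows to the shared group, and is lost if that is busy too. Arrivals are Poisson and
service times are exponential, with a rate that depends on the class.

Such systems describe call centers with specialists and generalists, as well as hierarchical
cellular networks. Their stationary distribution has in general no product form, so one compares
them with systems that do have one. Under \emph{maximum packing}~\cite{everitt1983}, a customer at
layer~2 moves to layer~1 whenever this becomes possible. In a \emph{dedicated system}, each shared
server is permanently given to one class. Jonckheere and Leskel\"a~\cite{jonckheere2008},
continuing work with George~\cite{george2005}, proved that when all service rates are equal, the
total number of customers lies stochastically between those of a dedicated system and of the
maximum packing system.

Much less is known for unequal service rates. The bounds in~\cite{jonckheere2008} then replace all
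rates by the smallest or the largest one, which changes the offered loads. If $r$ is the ratio of
these two rates, the resulting upper bound for the overall blocking probability is never smaller
than $1-1/r$, however rare blocking is. An example in~\cite{jonckheere2008} shows that the maximum
packing bound can fail when the true rates are kept. In that example $r=50$, and the mean number
of customers exceeds the bound by less than five parts in $10^5$. The authors also observed
numerically that maximum packing with the true rates is a good approximation over a wide range of
parameters. One might therefore hope that the bounds with the true rates hold for moderate $r$,
or hold up to a small factor for all $r$.

The goal of this paper is to determine how far they do hold. Denote by $b$ the stationary overall
blocking probability, and by $\ell$ the lost work, that is, the offered load minus the mean number
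of customers. We prove in Theorem~\ref{the:multiplicative} that
\begin{equation}
 \label{eq:main}
 r^{-1}\bmp \le b \le r\,\bded,
 \qquad
 r^{-1}\lmp \le \ell \le r\,\lded,
\end{equation}
where the superscripts refer to maximum packing and to the best dedicated system, both with the
true rates. The main result, Theorem~\ref{the:sharp}, is that \emph{all four constants are optimal
for every fixed vector of two or more service rates}. Hence any difference between the rates
destroys the bounds with constant one in some system, and the violation can approach the full
factor $r$. Changing the reference system does not help: no estimate computed from the server
configuration, the loads and $r$ can guarantee an error factor below $r$
(Theorem~\ref{the:loadOnly}).

The additive error behaves much better, which accounts for the numerical observation above. If
$\rho_k$ is the load of class $k$, maximum packing changes the mean number of customers by at most
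$\sum_k(\sqrt{2\rho_k\log r}+\sqrt{\rho_k}+2\log r+2)$ (Theorem~\ref{the:additive}). The
coefficient $\sqrt{2\log r}$ is asymptotically optimal as $r\to\infty$
(Theorem~\ref{the:additiveSharp}). These results also address the question raised
in~\cite{jonckheere2008} about the accuracy of the bounds in large systems.

The bounds are proved by a coupling. As in~\cite{jonckheere2008}, it keeps the first layers
ordered, but the totals may now cross, and we control the crossing by a drift argument. Related
comparisons for overflow models are due to Hordijk and Ridder~\cite{hordijk1987} and van Dijk and
van der Sluis~\cite{vandijk2009}. Smith and Whitt~\cite{smith1981} showed that merging two Erlang
systems reduces overall blocking when the service rates agree, and may increase it otherwise. The
optimality proofs use a critically loaded system in which overflow routing moves almost all losses
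from one class to the other. Trunk reservation is known to create priorities of this kind
(Reiman~\cite{reiman1991}, Hunt and Laws~\cite{hunt1997}); here the priority comes from the
dedicated servers alone. The key estimate, Lemma~\ref{the:corner}, is a discrete and quantitative
analogue of the theorem of Reiman and Williams~\cite{reiman1988} that the boundary processes of a
semimartingale reflecting Brownian motion do not charge corners.

Section~\ref{sec:model} defines the systems, and Section~\ref{sec:preliminary} contains the
coupling. The bounds are derived in Section~\ref{sec:bounds}. Section~\ref{sec:example} analyzes
the critically loaded system, Section~\ref{sec:sharpness} uses it to prove optimality, and
Section~\ref{sec:conclusions} lists some remaining questions.

\section{Model description}
\label{sec:model}

\subsection{Overflow routing}

There are $K$ customer classes. Customers of class $k$ arrive according to a Poisson process of
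rate $\lambda_k>0$ and have exponential service times of rate $\mu_k>0$, all independently. We write
\[
 \rho_k=\lambda_k/\mu_k,\qquad \mumin=\min_k\mu_k,\qquad \mumax=\max_k\mu_k,\qquad r=\mumax/\mumin,
\]
and $|x|$ for the sum of the entries of a nonnegative vector $x$. In the \emph{configuration}
$(m,n)$, where $m\in\Z_+^K$ and $n\in\Z_+$, layer~1 has $m_k$ servers reserved for class $k$, and
layer~2 has $n$ servers open to all classes. An arriving customer takes a server of its class at
layer~1 if one is idle, and otherwise an idle server at layer~2. It stays there until its service
ends. If neither is available, it is rejected. We call this the \emph{overflow system}.

Let $X_{i,k}$ be the number of class-$k$ customers at layer $i$. In steady state, let
$a_k=\E(X_{1,k}+X_{2,k})$, and let $b_k$ be the probability that a class-$k$ arrival is rejected.
By Little's law, the class-$k$ work lost per unit time is
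\[
 \ell_k=\rho_kb_k=\rho_k-a_k.
\]
The mean number of customers, the lost work, and the overall blocking probability are
\[
 a=\sum_ka_k,\qquad \ell=\sum_k\ell_k,\qquad
 b=\frac{1}{|\lambda|}\sum_k\lambda_kb_k=\frac{1}{|\lambda|}\sum_k\mu_k\ell_k .
\]
In particular,
\begin{equation}
 \label{eq:bAndL}
 \mumin\,\ell\le|\lambda|\,b\le\mumax\,\ell .
\end{equation}
We write $\ell(m,n)$, $b(m,n)$, and so on, when the configuration needs to be shown.

\subsection{Reference systems}

Under maximum packing, the vector $y$ of class totals is a Markov process on
\[
 S^{\rm mp}=\Big\{y\in\Z_+^K:\ \sum_k(y_k-m_k)^+\le n\Big\}.
\]
A class-$k$ arrival is accepted if and only if $y+e_k\in S^{\rm mp}$, where $e_k$ is the $k$-th
unit vector, and class-$k$ departures occur at rate $\mu_ky_k$. The stationary law is that of
independent Poisson variables with means $\rho_k$, conditioned to lie in
$S^{\rm mp}$~\cite{kelly1991}. Quantities of this system carry the superscript mp. They satisfy the
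relations of the previous subsection, including~\eqref{eq:bAndL}.

The dedicated systems are those with configuration $(m',0)$, where $m'$ belongs to
\[
 C_{m,n}=\{m'\in\Z_+^K:\ m'\ge m,\ |m'|=|m|+n\}.
\]
Their classes are independent, and $b_k(m',0)=B(m'_k,\rho_k)$, where $B$ is Erlang's loss formula.
We set
\[
 \lded=\min_{m'\in C_{m,n}}\ell(m',0),\qquad \bded=\min_{m'\in C_{m,n}}b(m',0).
\]

\section{Preliminary result}
\label{sec:preliminary}

The following theorem bounds the amount by which a less flexible system $X$ can hold more
customers than a more flexible system $Y$. We allow $X$ to have $d$ extra servers, because this is
needed for the additive bound.

\begin{theorem}
 \label{the:comparison}
 Let $X$ and $Y$ be the stationary vectors of class totals in two systems with the same $\lambda$
 and $\mu$. Assume one of the following:
 \begin{enumerate}[(i)]
  \item $X$ uses overflow routing and $Y$ uses maximum packing, both have configuration $(m,n)$,
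  and $d=0$.
  \item Both use overflow routing, $Y$ has configuration $(m,n)$, $X$ has configuration $(m',n')$
  with $m'\ge m$, and $d=(|m'|+n'-|m|-n)^+$.
 \end{enumerate}
 Then $X$ and $Y$ can be coupled so that
 \begin{equation}
  \label{eq:defect}
  \E\,(|X|-|Y|-d)^+\le\sum_k\Big(\frac{\mu_k}{\mumin}-1\Big)\ell^X_k .
 \end{equation}
 Consequently,
 \begin{equation}
  \label{eq:comparison}
  \ell^Y\le d+|\lambda|\,b^X/\mumin .
 \end{equation}
\end{theorem}

\begin{remark}
 When $r=1$ and $d=0$, inequality~\eqref{eq:defect} says that $|X|\le|Y|$ almost surely. This is
 the stationary stochastic ordering of~\cite{jonckheere2008}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{the:comparison}]
 In each overflow system under consideration, single out $m_k$ of the layer-1 servers of class $k$,
 and let arrivals try these first. This does not change the law of the class totals. The number
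 $w_k$ of busy servers among them evolves as an $m_k$-server Erlang system. We call their customers
 \emph{core} customers, and all others \emph{surplus} customers. Both systems will share the same
 vector $w$. In the maximum packing system only the class totals matter, and we simply regard $w_k$
 of the class-$k$ customers as core customers.

 Denote the current class totals by $x$ and $y$, and suppose that $x\ge w$ and $y\ge w$. Let
 \[
  p_k=(y_k-x_k)^+,\qquad q_k=(x_k-y_k)^+,\qquad \kappa=\frac{\mumin}{\max(|p|,|q|,1)} .
 \]
 Define a joint Markov process by the following transitions, for all classes $k$ and $l$.
 \begin{enumerate}[(a)]
  \item At rate $\lambda_k$, a class-$k$ customer is offered to both systems, and $w_k$ becomes
  $(w_k+1)\wedge m_k$.
  \item At rate $\mu_kw_k$, a class-$k$ core customer leaves both systems.
  \item At rate $\mu_k(x_k\wedge y_k-w_k)$, a class-$k$ surplus customer leaves both systems.
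  \item At rate $\kappa q_kp_l$, a class-$k$ surplus customer leaves $X$ and a class-$l$ surplus
  customer leaves $Y$.
  \item At rate $q_k(\mu_k-\kappa|p|)$, a class-$k$ surplus customer leaves $X$ only.
  \item At rate $p_k(\mu_k-\kappa|q|)$, a class-$k$ surplus customer leaves $Y$ only.
 \end{enumerate}
 A departing surplus customer is chosen uniformly among the surplus customers of its class. All
 rates are nonnegative. The inequalities $x\ge w$ and $y\ge w$ are preserved, because maximum
 packing rejects class $k$ only when $y_k\ge m_k$. Class-$k$ surplus customers leave $X$ at total
 rate $\mu_k(x_k-w_k)$ and $Y$ at total rate $\mu_k(y_k-w_k)$, so each system has its correct
 dynamics. The joint state space is finite. Fix a stationary law of the joint process; it is a
 coupling of the two stationary laws.

 The variable $p_k$ increases only when $X$ rejects a class-$k$ customer, and transitions (d) and
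 (f) decrease it at total rate $\mu_kp_k$. Hence $\mu_k\E p_k\le\lambda_kb_k^X$, that is,
 \begin{equation}
  \label{eq:pk}
  \E p_k\le\ell_k^X .
 \end{equation}

 Next consider $\Psi=(|x|-|y|-d)^+=(|q|-|p|-d)^+$. We always have $|x|\le|w|+n+d$. Immediately
 after a rejection by $Y$ we have $|y|\ge|w|+n$. In case (ii) this holds because layer~2 of $Y$ is
 full, and in case (i) because $|y|=\sum_k y_k\wedge m_k+n$ and $y_k\wedge m_k\ge w_k$. Thus
 $\Psi=0$ after such a rejection, and no arrival increases $\Psi$. Transitions (b)--(d) do not
 change $\Psi$. Transitions (f) can increase $\Psi$ only when $|q|\ge|p|$, and their total rate is
 then $\sum_k(\mu_k-\mumin)p_k$. When $\Psi>0$, transitions (e) decrease it at total rate
 \[
  \sum_k\mu_kq_k-\mumin|p|\ge\mumin(|q|-|p|)\ge\mumin\Psi .
 \]
 By stationarity, $\mumin\E\Psi\le\sum_k(\mu_k-\mumin)\E p_k$, and~\eqref{eq:defect} follows
 from~\eqref{eq:pk}. Finally, $\ell^Y-\ell^X=\E(|X|-|Y|)\le d+\E\Psi$, which
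 gives~\eqref{eq:comparison}.
\end{proof}

\section{Bounds with the true service rates}
\label{sec:bounds}

\subsection{Multiplicative bounds}

\begin{theorem}
 \label{the:multiplicative}
 For all $m,n,\lambda,\mu$,
 \[
  r^{-1}\bmp \le b \le r\,\bded
  \qquad\text{and}\qquad
  r^{-1}\lmp \le \ell \le r\,\lded .
 \]
\end{theorem}

\begin{proof}
 When $d=0$, inequality~\eqref{eq:comparison} reads $\mumin\ell^Y\le|\lambda|b^X$. Together
 with~\eqref{eq:bAndL}, it gives $\ell^Y\le r\ell^X$ and $b^Y\le rb^X$. Use case (i) for the lower
 bounds, and case (ii) with $m'\in C_{m,n}$ and $n'=0$ for the upper bounds.
\end{proof}

\begin{remark}
 The bounds for $b$ in~\cite{jonckheere2008} have the form $1-r(1-b')\le b\le1-(1-b'')/r$, where
 $b'$ and $b''$ are blocking probabilities of reference systems with modified rates. For $r=1.3$,
 the upper bound always exceeds $0.23$, and the lower bound is negative whenever $b'<0.23$.
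 Theorem~\ref{the:multiplicative} remains informative for arbitrarily small blocking probabilities.
 The earlier bounds can be the better ones in heavy overload.
\end{remark}

\subsection{Additive bounds}

Define the fluid approximation of the lost work by
\[
 \lfl=\Big(\sum_k(\rho_k-m_k)^+-n\Big)^+ .
\]

\begin{theorem}
 \label{the:additive}
 Let $\Gamma(r)=\sum_k\big(\sqrt{2\rho_k\log r}+\sqrt{\rho_k}+2\log r+2\big)$. For all
 $m,n,\lambda,\mu$,
 \begin{equation}
  \label{eq:fluid}
  \lfl\le\ell\le\lfl+\Gamma(r),
 \end{equation}
 and
 \begin{equation}
  \label{eq:additive}
  -\Gamma(1)\le\amp-a\le\Gamma(r).
 \end{equation}
\end{theorem}

We need an elementary estimate for Erlang's formula.

\begin{lemma}
 \label{the:erlang}
 Let $\rho>0$, $L\ge0$, and $j=\lceil\sqrt{2\rho L}+2L\rceil$. Then
 $\rho B(s,\rho)\le e^{-L}\sqrt\rho$ for all integers $s\ge\lceil\rho\rceil+j$.
\end{lemma}

\begin{proof}
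 Let $c=\lceil\rho\rceil$ and $u=\rho B(c,\rho)$. The occupancy of the $c$-server Erlang system has
 mean $\rho-u$ and variance $\rho-u-u(c-\rho+u)$. The variance is nonnegative, so $u^2\le\rho$.
 Moreover, $B(c+i,\rho)\le B(c+i-1,\rho)\,\rho/(c+i)$ for $i\ge1$, and
 $\rho/(c+i)\le e^{-i/(\rho+i)}$. Hence
 \[
  \rho B(s,\rho)\le\sqrt\rho\,\exp\Big(-\frac{j^2}{2(\rho+j)}\Big).
 \]
 The claim follows because $j(j-2L)\ge2\rho L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:additive}]
 Let $A=\{k:\rho_k>m_k\}$. The classes in $A$ occupy at most $\sum_{k\in A}m_k+n$ servers, with or
 without packing. Thus $\ell\ge\lfl$ and $\lmp\ge\lfl$.

 Let $j_k=\lceil\sqrt{2\rho_k\log r}+2\log r\rceil$, and apply case (ii) of
 Theorem~\ref{the:comparison} with $m'_k=\max(m_k,\lceil\rho_k\rceil+j_k)$ and $n'=0$. Since
 $m'_k-m_k\le(\rho_k-m_k)^++j_k+1$, we have $d\le\lfl+\sum_k(j_k+1)$. By Lemma~\ref{the:erlang},
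 \[
  |\lambda|\,b^X/\mumin\le r\sum_k\rho_kB(m'_k,\rho_k)\le\sum_k\sqrt{\rho_k}.
 \]
 Now~\eqref{eq:comparison} gives the upper bound in~\eqref{eq:fluid}.

 The quantity $\lmp$ depends on $\lambda$ and $\mu$ only through the loads. Applying
 Theorem~\ref{the:multiplicative} and~\eqref{eq:fluid} to a system with the same loads and equal
 service rates, we get $\lmp\le\lfl+\Gamma(1)$. Since $\amp-a=\ell-\lmp$, this
 proves~\eqref{eq:additive}.
\end{proof}

\section{A critically loaded system}
\label{sec:example}

\subsection{Construction and limit theorem}

Fix $\nu>0$ and $\beta\in\R$. Let $\varepsilon\in(0,1)$ satisfy $1/\varepsilon>|\beta|$, and let $R$
be large. We take two classes with
\[
 (\mu_1,\mu_2)=(1,\nu),\qquad(\rho_1,\rho_2)=(R,\varepsilon^2R),
\]
and a total of $N=\lfloor(1+\varepsilon^2)R+\beta\sqrt R\rfloor$ servers, arranged as
\[
 m_1=\lfloor R-\sqrt R/\varepsilon\rfloor,\qquad m_2=0,\qquad n=N-m_1 .
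\]
We compare this system with maximum packing and with the dedicated system given by
\[
 m'=\big(N-\lfloor\varepsilon^2R\rfloor,\ \lfloor\varepsilon^2R\rfloor\big),
\]
which belongs to $C_{m,n}$ for large $R$. For a quantity $F$ depending on $\varepsilon$ and $R$, we
write $F\rightsquigarrow c$ if
\[
 \lim_{\varepsilon\to0}\,\limsup_{R\to\infty}\,\big|F/\sqrt R-c\big|=0 .
\]

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\xi$ be the
stationary Ornstein--Uhlenbeck process with mean zero and covariance $\E\xi_s\xi_t=e^{-|t-s|}$.
Define
\[
 h(\beta)=\frac{\varphi(\beta)}{\Phi(\beta)},\qquad
 f_\nu(\beta)=\E\,\sup_{s\ge0}\,e^{-\nu s}(\xi_s-\beta)^+ .
\]
The number $f_\nu(\beta)$ is positive, and it is finite because it is at most
$\sum_{j\ge0}e^{-\nu j}\,\E\sup_{0\le s\le1}(\xi_s-\beta)^+$.

\begin{theorem}
 \label{the:limit}
 For every $\nu>0$ and $\beta\in\R$,
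 \begin{align}
  \label{eq:limitOverflow}
  \ell_1&\rightsquigarrow0, & \ell_2&\rightsquigarrow f_\nu(\beta),\\
  \label{eq:limitPacking}
  \lmp_1&\rightsquigarrow h(\beta), & \lmp_2&\rightsquigarrow0,\\
  \label{eq:limitDedicated}
  \ell_1(m',0)&\rightsquigarrow h(\beta), & \ell_2(m',0)&\rightsquigarrow0 .
 \end{align}
\end{theorem}

Class~1 causes nearly all fluctuations of the demand, and in both reference systems it also bears
nearly all losses. Under overflow routing it is rejected only when both layers are full at the
same instant. This turns out to be rare, so the losses fall on class~2, whose service rate then
determines how much work is lost.

\subsection{Idle servers}

From now until the end of Section~\ref{sec:example}, the symbols $O(\cdot)$ and $o(\cdot)$ refer to
$R\to\infty$ with all other parameters fixed, and $R$ is assumed large enough.

It is convenient to send rejected customers to an auxiliary group of infinitely many servers. Let
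$D_k$ be the number of class-$k$ customers in this group. The processes
\[
 Z_k=X_{1,k}+X_{2,k}+D_k,\qquad k=1,2,
\]
are independent $M/M/\infty$ queues. The Markov process $(X,D)$ is at zero exactly when $(Z_1,Z_2)$
is, so it is positive recurrent. We work with its stationary version. Then $Z_k$ is Poisson with
mean $\rho_k$, and $\E D_k=\ell_k$. Since $\lfl=(\rho_1+\rho_2-N)^+$,
Theorem~\ref{the:additive} gives
\begin{equation}
 \label{eq:apriori}
 \ell_1+\ell_2=O(\sqrt R).
\end{equation}
Denote the numbers of idle servers at layer~1, at layer~2, and in total by
\[
 I=m_1-X_{1,1},\qquad J=n-X_{2,1}-X_{2,2},\qquad T=I+J .
\]
Then $b_1=\pr(T=0)$ and $b_2=\pr(J=0)$.

\begin{lemma}
 \label{the:idle}
 We have
 \begin{equation}
  \label{eq:layerOne}
  R\pr(I=0)=R-\E X_{1,1}=O(\sqrt R),
 \end{equation}
 and for every $t>0$,
 \begin{equation}
  \label{eq:supI}
  \E\sup_{0\le s\le t}I(s)\le3\big((1+t)\varepsilon\big)^{1/3}\sqrt R .
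 \end{equation}
\end{lemma}

\begin{proof}
 The process $I$ is a birth--death process with upward rate $m_1-I$ and downward rate $R\,1(I>0)$.
 Hence $\pr(I=i+1)\le(m_1/R)\pr(I=i)$, which gives
 \[
  \pr(I\ge i)\le(m_1/R)^i\le e^{-i/(\varepsilon\sqrt R)} .
 \]
 Therefore $\E I\le\varepsilon\sqrt R$ and $\E I^3\le6\varepsilon^3R^{3/2}$. The equality
 in~\eqref{eq:layerOne} is Little's law, and the estimate follows from
 $R-\E X_{1,1}=R-m_1+\E I$.

 Since $m_1\le R$, the generator of $I$ maps the function $i^3$ to a function that is at most
 $R(6i+1)$. Apply Dynkin's formula, stopping at time $t$ or when $I$ first enters $[u,\infty)$,
 whichever comes first. For $u>0$ and $\varepsilon\sqrt R\ge1$ we obtain
 \[
  u^3\pr\Big(\sup_{0\le s\le t}I(s)\ge u\Big)\le\E I^3+tR(6\E I+1)\le7(1+t)\varepsilon R^{3/2}.
 \]
 Now~\eqref{eq:supI} follows from $\int_0^\infty\min(1,cu^{-3})\,du=\frac32c^{1/3}$.
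\end{proof}

The next lemma shows that both layers are rarely full together.

\begin{lemma}
 \label{the:corner}
 We have $\ell_1=O(\sqrt R/\log R)$.
\end{lemma}

\begin{proof}
 We first show that
 \begin{equation}
  \label{eq:harmonic}
  \sum_{i\ge1}\frac{\pr(T=i)}{i}=O(R^{-1/2}).
 \end{equation}
 Let $g(i,j)=\sqrt{i^2+j^2}$, and let $\Delta_1g$ and $\Delta_2g$ be the centered second
 differences of $g$ in its two coordinates. They are nonnegative by convexity. For $j\neq0$,
 \[
  \Delta_1g(i,j)=\int_{-1}^1(1-|u|)\frac{j^2}{g(i+u,j)^3}\,du\ge\frac{j^2}{(g(i,j)+1)^3},
 \]
 and the symmetric bound holds for $\Delta_2g$. For $(i,j)\in\Z_+^2\setminus\{0\}$ we have
 $1\le g\le i+j$, so
 \begin{equation}
  \label{eq:laplacian}
  \Delta_1g+\Delta_2g\ge\frac{g^2}{(g+1)^3}\ge\frac1{8(i+j)} .
 \end{equation}

 Every transition of $X$ changes exactly one of $I$ and $J$, by one unit, at the following rates:
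 \[
  \begin{array}{c|cc}
   &\text{up}&\text{down}\\ \hline
   I&X_{1,1}&\lambda_11(I>0)\\
   J&X_{2,1}+\nu X_{2,2}&\big(\lambda_2+\lambda_11(I=0)\big)1(J>0)
  \end{array}
 \]
 Compare both rates in the first row with $\lambda_1$, and both rates in the second row with
 $\lambda_2$. Since $g$ is 1-Lipschitz, the generator $\mathcal A$ of $X$ satisfies
 \begin{equation}
  \label{eq:generator}
  \mathcal A\,g(I,J)\ge\lambda_1\Delta_1g(I,J)+\lambda_2\Delta_2g(I,J)-\eta,
 \end{equation}
 where
 \[
  \eta=(R-X_{1,1})+X_{2,1}+\nu\,|X_{2,2}-\rho_2|+2R\,1(I=0)+\lambda_21(J=0).
 \]
 The first, second and fourth terms have mean $O(\sqrt R)$ by~\eqref{eq:layerOne}, because
 $\E X_{2,1}\le R-\E X_{1,1}$. Further, $\E|X_{2,2}-\rho_2|\le\sqrt{\rho_2}+\ell_2$ and
 $\lambda_2\pr(J=0)=\nu\ell_2$. Hence $\E\eta=O(\sqrt R)$ by~\eqref{eq:apriori}. The left side
 of~\eqref{eq:generator} has mean zero, and $\lambda_1\wedge\lambda_2$ is a constant multiple of
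 $R$. Thus~\eqref{eq:laplacian} implies~\eqref{eq:harmonic}.

 We next bound the probabilities $\pr(T=i)$ from below in terms of $b_1$. The process $T$ moves up
 at rate $V=X_{1,1}+X_{2,1}+\nu X_{2,2}$, and down at rate at most $|\lambda|$. Balancing the flows
 between levels $i$ and $i+1$ gives
 \[
  \E\big[V\,1(T=i)\big]\le|\lambda|\pr(T=i+1).
 \]
 Let $\Omega$ be the event that $Z_k\le\rho_k+R^{2/3}$ for $k=1,2$. By Chernoff's bound,
 $\pr(\Omega^c)\le2\exp(-R^{1/3}/3)$. Suppose that $\Omega$ occurs and $T=i\le R^{1/3}$. The number
 of class-$k$ customers in the two layers is then at least
 \[
  N-i-Z_{3-k}\ge\rho_k-2R^{2/3}.
 \]
 Hence $V\ge|\lambda|(1-cR^{-1/3})$ with $c=2(1+\nu)$. It follows that
 \[
  \pr(T=i+1)\ge(1-cR^{-1/3})\pr(T=i)-\pr(\Omega^c),\qquad0\le i\le R^{1/3}.
 \]
 By iteration,
 \[
  \pr(T=i)\ge e^{-2c}\,b_1-R^{1/3}\pr(\Omega^c),\qquad1\le i\le R^{1/3}.
 \]
 Substituting this into~\eqref{eq:harmonic} yields $b_1\log R=O(R^{-1/2})$. The claim follows
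 because $\ell_1=Rb_1$.
\end{proof}

\subsection{Lost work}

We use the diffusion limit of the $M/M/\infty$ queue (Iglehart~\cite{iglehart1965}; see
also~\cite[Theorem~1.1]{pang2007}): the stationary process $(Z_1-R)/\sqrt R$ converges in
distribution to $\xi$ in the Skorohod space as $R\to\infty$.

\begin{proof}[Proof of Theorem~\ref{the:limit}]
 The first limit in~\eqref{eq:limitOverflow} follows from Lemma~\ref{the:corner}. To prove the
 second, fix $t>0$, and write $W^*=\sup_{0\le s\le t}|W(s)|$ for any process $W$. Let $U(s)$ be
 the number of class-2 rejections during $(0,s]$. Since $D_2$ decreases at rate $\nu D_2$,
 \begin{equation}
  \label{eq:D2}
  e^{\nu s}D_2(s)=D_2(0)+\int_{(0,s]}e^{\nu u}\,dU(u)+M(s),
 \end{equation}
 where $M$ is a martingale with $M(0)=0$ and $\E M(t)^2=\nu\ell_2\int_0^te^{2\nu u}\,du$. By
 Doob's inequality and~\eqref{eq:apriori}, $\E M^*=O(R^{1/4})$. Also, $D_1^*$ is at most $D_1(0)$
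 plus the number of class-1 rejections during $(0,t]$. Hence
 $\E D_1^*\le(1+t)\ell_1=o(\sqrt R)$.

 Define
 \[
  H=Z_1+Z_2-N,\qquad F=\sup_{0\le s\le t}e^{-\nu(t-s)}H(s)^+,
 \]
 and note that $D_2=H+I+J-D_1$. In particular, $D_2\ge H^+-D_1$. The integral in~\eqref{eq:D2} is
 nondecreasing, so $e^{\nu t}D_2(t)\ge e^{\nu s}D_2(s)-2M^*$ for all $s\le t$. Therefore
 \[
  D_2(t)\ge F-D_1^*-2M^* .
 \]
 Let $\sigma$ be the time of the last class-2 rejection in $(0,t]$, with $\sigma=0$ if there is
 none. By~\eqref{eq:D2}, $e^{\nu t}D_2(t)\le e^{\nu\sigma}D_2(\sigma)+2M^*$. If $\sigma>0$, then
 $J(\sigma)=0$, so that $D_2(\sigma)\le H(\sigma)+I(\sigma)$. In either case,
 \[
  D_2(t)\le F+I^*+e^{-\nu t}D_2(0)+2M^* .
 \]
 Taking expectations in the last two displays, we find
 \begin{equation}
  \label{eq:sandwich}
  \E F-o(\sqrt R)\le\ell_2\le\frac{\E F+\E I^*+o(\sqrt R)}{1-e^{-\nu t}} .
 \end{equation}

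 The processes $e^{\mu_ks}(Z_k(s)-\rho_k)$ are martingales, so Doob's inequality gives
 \begin{equation}
  \label{eq:doob}
  \E\big[((Z_k-\rho_k)^*)^2\big]\le4e^{2\mu_kt}\rho_k .
 \end{equation}
 Let $F_1$ be defined as $F$, but with $H$ replaced by $Z_1-R-\beta\sqrt R$. By~\eqref{eq:doob}
 with $k=2$,
 \begin{equation}
  \label{eq:F1}
  \E|F-F_1|\le2e^{\nu t}\varepsilon\sqrt R+1 .
 \end{equation}
 By~\eqref{eq:doob} with $k=1$, the variables $F_1/\sqrt R$ are uniformly integrable. The diffusion
 limit and the reversibility of $\xi$ now give
 \begin{equation}
  \label{eq:F1limit}
  \lim_{R\to\infty}\frac{\E F_1}{\sqrt R}=\E\sup_{0\le s\le t}e^{-\nu s}(\xi_s-\beta)^+ .
 \end{equation}
 The right side increases to $f_\nu(\beta)$ as $t\to\infty$. Insert~\eqref{eq:supI},
 \eqref{eq:F1} and~\eqref{eq:F1limit} into~\eqref{eq:sandwich}, and let first $R\to\infty$, then
 $\varepsilon\to0$, and finally $t\to\infty$. This proves $\ell_2\rightsquigarrow f_\nu(\beta)$.

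 The reference systems are handled by the usual conditioned normal limit for critically loaded
 product-form networks~\cite{hunt1989}. In both of them the class-$k$ lost work equals
 $\E[\rho_k-Z_k\mid A]$, where
 \[
  A=\{Z_1+Z_2\le N,\ Z_2\le n\}\qquad\text{or}\qquad A=\{Z_1\le m'_1,\ Z_2\le m'_2\},
 \]
 respectively. The vector $(Z_1-\rho_1,Z_2-\rho_2)/\sqrt R$ is bounded in $L^2$ and converges in
 distribution to $(G_1,\varepsilon G_2)$, where $G_1$ and $G_2$ are independent standard normal
 variables. Hence the vector of lost work, divided by $\sqrt R$, converges to
 $-\E[(G_1,\varepsilon G_2)\mid A']$, where
 \[
  A'=\{G_1+\varepsilon G_2\le\beta,\ \varepsilon G_2\le\beta+1/\varepsilon\}
  \qquad\text{or}\qquad A'=\{G_1\le\beta,\ G_2\le0\}.
 \]
 As $\varepsilon\to0$, both limits tend to $(-\E[G_1\mid G_1\le\beta],0)=(h(\beta),0)$. This
 proves~\eqref{eq:limitPacking} and~\eqref{eq:limitDedicated}.
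\end{proof}

\begin{remark}
 Theorem~\ref{the:limit} shows that the ratios $\bmp_1/b_1$ and $b_2/\bmp_2$ are unbounded, even
 when $\nu=1$. Thus maximum packing gives no constant-factor bound, in either direction, for the
 blocking probability of a single class.
\end{remark}

\section{Sharpness of the bounds}
\label{sec:sharpness}

\subsection{Multiplicative bounds}

The following theorem is the main result. It shows that Theorem~\ref{the:multiplicative} cannot be
improved even by constants that depend on the whole vector of service rates.

\begin{theorem}
 \label{the:sharp}
 Fix $K\ge2$ and $\mu\in(0,\infty)^K$. With suprema taken over all $m$, $n$ and $\lambda$,
 \[
  \sup\frac{\bmp}{b}=\sup\frac{b}{\bded}=\sup\frac{\lmp}{\ell}=\sup\frac{\ell}{\lded}=r .
 \]
 In particular, each of the inequalities $a\le\amp$ and $a\ge\max_{m'\in C_{m,n}}a(m',0)$ holds
 for all $m,n,\lambda$ if and only if $\mu_1=\dots=\mu_K$.
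\end{theorem}

The same factor limits every method that sees the traffic only through the loads and $r$.

\begin{theorem}
 \label{the:loadOnly}
 For every $r>1$ and $\delta>0$, there exist two overflow systems with two classes, the same
 configuration, the same loads, and service rate ratio $r$, whose values of $\ell$ have ratio at
 least $r^2-\delta$. The same holds for $b$. Hence no function of $(m,n,\rho_1,\rho_2,r)$
 approximates $\ell$, or $b$, within a fixed factor smaller than $r$ in all such systems.
\end{theorem}

Both theorems follow from the behavior of $f_\nu$ at the two ends of the critical window. We use
Pickands' theorem~\cite{pickands1969} (see~\cite[Theorem~12.2.9]{leadbetter1983}), which for the
process $\xi$ states that for every fixed $t>0$,
\begin{equation}
 \label{eq:pickands}
 \pr\Big(\sup_{0\le s\le t}\xi_s>u\Big)\sim t\,u\,\varphi(u)\qquad\text{as }u\to\infty .
\end{equation}

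\begin{lemma}
 \label{the:ends}
 For every $\nu>0$,
 \[
  \lim_{\beta\to-\infty}\frac{f_\nu(\beta)}{h(\beta)}=1,\qquad
  \lim_{\beta\to+\infty}\frac{f_\nu(\beta)}{h(\beta)}=\frac1\nu .
 \]
\end{lemma}

In words, moving the losses to class~2 preserves the amount of lost work in overload, and the
number of lost customers in underload.

\begin{proof}
 For $\beta<0$ we have $|\beta|\le f_\nu(\beta)\le|\beta|+f_\nu(0)$. Since $h(\beta)\sim|\beta|$ as
 $\beta\to-\infty$, the first limit follows.

 Now let $\beta\to+\infty$, so that $h(\beta)\sim\varphi(\beta)$. Integrating~\eqref{eq:pickands}
 over $u>\beta$ gives
 \begin{equation}
  \label{eq:excess}
  \E\sup_{0\le s\le t}(\xi_s-\beta)^+\sim t\,\varphi(\beta).
 \end{equation}
 Fix $\tau>0$, and let $W_j$ be the supremum of $(\xi_s-\beta)^+$ over $[j\tau,(j+1)\tau]$. The
 $W_j$ are identically distributed, and $f_\nu(\beta)\le\sum_{j\ge0}e^{-\nu j\tau}\E W_j$. Hence
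 \[
  \limsup_{\beta\to\infty}\frac{f_\nu(\beta)}{\varphi(\beta)}\le\frac{\tau}{1-e^{-\nu\tau}} .
 \]
 For the other direction, fix an integer $L\ge1$ and put $c_j=e^{-\nu(j+1)\tau}\le1$. By
 considering an index at which $W_j$ is largest, we see that
 \[
  \sup_{s\ge0}e^{-\nu s}(\xi_s-\beta)^+\ge\max_{j<L}c_jW_j
  \ge\sum_{j<L}c_jW_j-\Big(\sum_{j<L}W_j-\max_{j<L}W_j\Big).
 \]
 By~\eqref{eq:excess} with $t=\tau$ and with $t=L\tau$, the term in parentheses has mean
 $o(\varphi(\beta))$. Therefore
 \[
  \liminf_{\beta\to\infty}\frac{f_\nu(\beta)}{\varphi(\beta)}\ge\tau\sum_{j=0}^{L-1}e^{-\nu(j+1)\tau}.
 \]
 Letting $L\to\infty$ and then $\tau\to0$ proves the second limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:sharp}]
 By Theorem~\ref{the:multiplicative}, all four suprema are at most $r$. Assume first that $K=2$.
 After relabeling the classes and rescaling time, we may take $\mu=(1,\nu)$ with either $\nu=r$ or
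 $\nu=1/r$, as we please.

 Fix $\beta$, and consider the systems of Section~\ref{sec:example} along a sequence in which
 $\varepsilon\to0$ and $R\to\infty$ sufficiently fast. Recall that $|\lambda|b=\ell_1+\nu\ell_2$ in
 each system. By Theorem~\ref{the:limit},
 \[
  \lim\frac{\ell}{\lmp}=\lim\frac{\ell}{\ell(m',0)}=\frac{f_\nu(\beta)}{h(\beta)},\qquad
  \lim\frac{b}{\bmp}=\lim\frac{b}{b(m',0)}=\frac{\nu f_\nu(\beta)}{h(\beta)} .
 \]
 By Lemma~\ref{the:ends}, each of the following ratios can be made arbitrarily close to $r$ by the
 choice listed below it:
 \[
  \begin{array}{c|cccc}
   \text{ratio}&\bmp/b&b/b(m',0)&\lmp/\ell&\ell/\ell(m',0)\\ \hline
   \nu&1/r&r&r&1/r\\
   \beta\to&-\infty&-\infty&+\infty&+\infty
  \end{array}
 \]
 Since $\bded\le b(m',0)$ and $\lded\le\ell(m',0)$, all four suprema equal $r$.

 If $K>2$, use this construction for two classes with rates $\mumin$ and $\mumax$. For each other
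 class set $m_k=m'_k=0$, and let $\lambda_k\to0$. For a fixed configuration, each process has a
 finite state space in which the empty state can be reached from every state. Its stationary law is
 therefore unique, and continuous in $\lambda\in\R_+^K$. Hence the ratios converge to those of the
 two-class system.

 The last statement follows from $a=\sum_k\rho_k-\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:loadOnly}]
 The configuration and the loads in Section~\ref{sec:example} do not depend on $\nu$. Compare the
 systems with $\nu=r$ and $\nu=1/r$. Since $|\lambda|=(1+\nu\varepsilon^2)R$,
 Theorem~\ref{the:limit} gives
 \[
  \ell\rightsquigarrow f_\nu(\beta),\qquad Rb\rightsquigarrow\nu f_\nu(\beta).
 \]
 By Lemma~\ref{the:ends}, the ratio $f_{1/r}(\beta)/f_r(\beta)$ tends to $r^2$ as
 $\beta\to+\infty$, and the ratio $rf_r(\beta)/(r^{-1}f_{1/r}(\beta))$ tends to $r^2$ as
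 $\beta\to-\infty$. Finally, if one number is within a factor $c$ of each of two others, then the
 ratio of those two is at most $c^2$.
\end{proof}

\subsection{Additive bounds}

For fixed $K$ and $r$ and large loads, inequality~\eqref{eq:additive} places the normalized error
\[
 \mathcal E=\frac{\amp-a}{\sum_k\sqrt{\rho_k}}
\]
between $-1$ and $\sqrt{2\log r}+1$, up to vanishing terms. We now show that the square-root scale
is attained on both sides, and that the growth in $r$ is correct.

\begin{theorem}
 \label{the:additiveSharp}
 For every $r>1$ there is a sequence of two-class systems with service rate ratio $r$ and
 $\rho_1,\rho_2\to\infty$ along which $\mathcal E$ converges to a number $\gamma(r)$, where
 \[
  \gamma(r)\sim\sqrt{2\log r}\qquad\text{as }r\to\infty .
 \]
 There is also such a sequence along which $\mathcal E$ has a strictly negative limit.
\end{theorem}

\begin{proof}
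 In the systems of Section~\ref{sec:example}, $\sum_k\sqrt{\rho_k}=(1+\varepsilon)\sqrt R$. Let
 $\varepsilon\to0$ and $R\to\infty$ sufficiently fast, so that in particular
 $\varepsilon^2R\to\infty$. By Theorem~\ref{the:limit}, $\mathcal E\to f_\nu(\beta)-h(\beta)$. For
 $\nu=r$ and large $\beta$, this limit is negative by Lemma~\ref{the:ends}.

 For $\nu=1/r$ and $\beta=0$ the limit is $\gamma(r)=f_{1/r}(0)-h(0)$. By
 Theorem~\ref{the:additive}, $\gamma(r)\le\sqrt{2\log r}+1$. On the other hand, for every
 $\delta>0$,
 \[
  f_{1/r}(0)\ge e^{-\delta}\,\E\sup_{0\le s\le\delta r}\xi_s^+ .
 \]
 It is classical that $\sup_{0\le s\le t}\xi_s/\sqrt{2\log t}\to1$ in probability as
 $t\to\infty$~\cite[Theorem~12.3.5]{leadbetter1983}. Fatou's lemma thus gives
 $\liminf_{r\to\infty}\gamma(r)/\sqrt{2\log r}\ge e^{-\delta}$, and $\delta$ is arbitrary.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

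The product-form bounds of Jonckheere and Leskel\"a for overall blocking and lost work can be
evaluated at the true service rates, at the price of a factor $r$. In the worst case this price is
exact, for each of the four bounds and for every vector of two or more service rates. The mean
number of customers is far less sensitive. For a fixed number of classes and large loads, its
worst-case error is of the order of the square root of the load, with a coefficient asymptotic to
$\sqrt{2\log r}$ as $r\to\infty$.

The systems that approach these limits are large, and Lemma~\ref{the:corner} gains only a
logarithmic factor. The best constants for a given number of servers are therefore not determined
here, and may be much closer to one in small systems. The coupling also relies on exponential
service times, and we have not studied what replaces $r$ for general class-dependent
distributions.

\end{document}
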